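# THE INTEGRATION TIME NEEDED TO SOLVE A SPLIT EQUALITY PROBLEM FOR NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known methods for split equality problems with uniformly asymptotically regular semigroups evaluate the semigroups at times that tend to infinity. We ask how small the sum of these times can be when the solution nearest to the anchor is wanted with relative error $\varepsilon$. We assume that the anchor satisfies the coupling equation and that there is a Lagrange multiplier, whose size is measured by $\kappa\ge1$. All deterministic methods with any prescribed number of evaluations are admitted. If both semigroups contract the distance to their fixed point sets by the factor $e^{-\mu t}$, then the least worst-case total time lies between $4\kappa^2\mu^{-1}(\varepsilon^{-2}-1)$ and $4\kappa^2\mu^{-1}(\varepsilon^{-2}-\frac12)$. The lower bound comes from a nonlinear transport semigroup that preserves the norm, attracts exponentially, and has finite speed of propagation. On this example, the algorithms of Latif–Eslamian and of Bnouhachem, started at the anchor, lose an unbounded factor. For convex gradient flows with the same attraction rate, the total time can be arbitrarily small. When it is at most $1/\mu$, we determine its trade-off with the number of evaluations up to absolute constants. Finally, a modulus of uniform asymptotic regularity yields a uniform error bound exactly when it is integrable.

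**Keywords.** Halpern iteration; Lower complexity bound; Nonexpansive semigroup; Split equality problem; Uniform asymptotic regularity.

**2020 Mathematics Subject Classification.** 47H20, 47J25, 65K15, 90C60.

## 1. Introduction

Let $\Gamma=\{T_1(t):t\ge0\}$ be a nonexpansive semigroup on a real Hilbert space $H_1$. Thus each $T_1(t)$ is nonexpansive, $T_1(0)=I$, $T_1(t+h)=T_1(t)T_1(h)$, and the orbits are continuous. Its common fixed points form a closed convex set $\mathrm{Fix}(\Gamma)$. One calls $\Gamma$ uniformly asymptotically regular (u.a.r.) if, for each $h>0$, $\|T_1(h)T_1(t)x-T_1(t)x\|\to0$ as $t\to\infty$, uniformly on bounded sets.

Let $\Upsilon=\{T_2(t):t\ge0\}$ be a second nonexpansive semigroup on a Hilbert space $H_2$. Let $A_i:H_i\to H_3$, $i=1,2$, be bounded linear operators into a third Hilbert space. The semigroup version of Moudafi's split equality fixed point problem [11] is to find a point of

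$$\Omega=\{(x,y)\in\mathrm{Fix}(\Gamma)\times\mathrm{Fix}(\Upsilon):A_1x=A_2y\}.\tag{1.1}$$

For one u.a.r. semigroup, Aleyner and Censor [1] used Halpern's anchoring [8] to approximate the nearest fixed point. Latif and Eslamian [9] studied (1.1) together with equilibrium problems and Lipschitz variational inequalities. In 2024, Bnouhachem [4] proposed a self-adaptive algorithm intended for uniformly continuous operators. When the additional constraints are trivial, both algorithms become

$$\begin{cases}
z_n=x_n-\gamma_nA_1^*(A_1x_n-A_2y_n),& x_{n+1}=\alpha_n\vartheta+\beta_nz_n+\delta_nT_1(r_n)z_n,\\
w_n=y_n+\gamma_nA_2^*(A_1x_n-A_2y_n),& y_{n+1}=\alpha_n\zeta+\beta_nw_n+\delta_nT_2(\iota_n)w_n.
\end{cases}\tag{1.2}$$

The convergence theorem of [4] gives no rate, and its condition (b) requires

$$r_n\to\infty\quad\text{and}\quad\iota_n\to\infty.\tag{1.3}$$

The point to be approximated is $P_\Omega(\vartheta,\zeta)$. In [4, Theorem 4.1] the limit is described by projecting the two anchors separately. That pair need not lie in $\Omega$: take $H_i=\mathbb R$, $A_1=A_2=I$, fixed point sets $\{0\}$ and $\mathbb R$, and $\zeta\ne0$. We do not use that theorem.

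To evaluate $T_i(r)x$ is to follow an evolution equation for a time $r$. It is therefore natural to charge a method its *integration time* $\Theta$, the sum of all the times that it uses, and to ask how far (1.3) is from optimal.

The closest quantitative results known to us count evaluations. Lieder [10] found the sharp residual bound for Halpern's iteration, and Park and Ryu [14] proved that it is optimal among deterministic methods. Barros et al. [3] obtained rates in norm under Hölder error bounds, including $O(n^{-1/2})$ under a linear error bound. Zhang et al. [17] showed that selecting a minimizer is intractable in general for zero-respecting first-order methods. Garber [6] showed that weak proximal oracles do not support acceleration. In continuous time, Suh et al. [16] proved rates for anchored flows.

A lower bound on the number of evaluations does not bound $\Theta$, because a method may make very many very short evaluations. For gradient flows, we shall see that this does make $\Theta$ arbitrarily small. We are not aware of an earlier lower bound on integration time that is independent of the number of evaluations.

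In this paper, we prove such a bound with the sharp leading constant. The anchor is assumed to satisfy the coupling equation, a Lagrange multiplier of relative size $\kappa$ is assumed to exist (Assumption 2.1), and methods are deterministic with a prescribed number $N$ of evaluations. In (i)–(iii), the semigroups contract the distance to their fixed point sets by $e^{-\mu t}$, as do those in the numerical example of [4].

(i) However large $N$ is, relative error $\varepsilon$ requires $\Theta\ge4\kappa^2\mu^{-1}(\varepsilon^{-2}-1)$ in the worst case. Scheme (1.2) with *short* times succeeds with any $\Theta>4\kappa^2\mu^{-1}(\varepsilon^{-2}-\frac12)$ (Theorem 4.1).

(ii) On one fixed problem, every run of (1.2) that starts at the anchor and obeys (1.3) misses this rate by an unbounded factor (Theorem 4.2).

(iii) For gradient flows of continuous convex functions, $\mu\Theta\le1$ and even $N$, the optimal squared relative error has order $\min\{1,\kappa^2/(\mu N\Theta)\}$ (Theorem 4.3).

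(iv) If only a u.a.r. modulus $\varphi$ is known, then a nontrivial uniform error bound exists if and only if $\int_0^\infty\varphi<\infty$ (Theorem 4.4).

The lower bounds apply to the problems of [4, 9], which contain (1.1). The upper bounds concern (1.1) only.

## 2. Preliminaries

This section fixes the computational model and collects the facts that we need. Write

$$H=H_1\times H_2,\quad A(x,y)=A_1x-A_2y,\quad T(t)=T_1(t)\times T_2(t),\quad E=\mathrm{Fix}(\Gamma)\times\mathrm{Fix}(\Upsilon).$$

Let $u=(\vartheta,\zeta)$ be the anchor, let $L=\|A\|>0$, and fix $\kappa\ge1$.

**Assumption 2.1.** The set $\Omega$ is nonempty, $Au=0$, and $d:=\|u-p\|>0$, where $p=P_\Omega u$. Moreover, there is $\xi\in H_3$ such that $\nu:=u-p-A^*\xi$ satisfies

$$\langle\nu,x-p\rangle\le0\quad\forall x\in E,\qquad d^2+L^2\|\xi\|^2\le\kappa^2d^2.$$

The condition $Au=0$ holds, for example, when the minimum-norm solution is sought. Since $A(u-p)=0$, we have $\|\nu\|^2=d^2+\|A^*\xi\|^2$. Hence

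$$\|\nu\|\le\kappa d,\qquad\langle\nu,x-p\rangle\le\kappa d\operatorname{dist}(x,E)\quad\forall x\in H.\tag{2.1}$$

For $\mu>0$, call a nonexpansive semigroup $S$ with nonempty fixed point set $D$ *$\mu$-attracting* if

$$\operatorname{dist}(S(t)x,D)\le e^{-\mu t}\operatorname{dist}(x,D)\quad\text{for all }x\text{ and }t\ge0.$$

Such a semigroup is u.a.r., because $\|S(h)y-y\|\le2\operatorname{dist}(y,D)$. We consider three classes of problems, all satisfying Assumption 2.1.

- In $\mathcal P_\mu$, both semigroups are $\mu$-attracting.
- In $\mathcal G_\mu$, both are $\mu$-attracting gradient flows of continuous convex functions, which may be nonsmooth.
- In $\mathcal U_\varphi$, both satisfy $\|T_i(h)T_i(t)x-T_i(t)x\|\le d\,\varphi(t)$ for $t\ge0$, $0\le h\le1$, and all $x$ within distance $d$ of the fixed point set. Here $\varphi:[0,\infty)\to(0,\infty)$ is continuous and decreases to $0$.

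A *method with budget $(N,\Theta)$* is a deterministic procedure that knows the spaces, $A$, $u$ and the parameters of the class. It makes at most $N$ calls and then outputs a point $\hat x\in H$. In each call it chooses $i\in\{1,2\}$, $x\in H_i$ and $r\ge0$, using all earlier answers, and it receives the whole arc $(T_i(t)x)_{0\le t\le r}$. The times $r$ must sum to at most $\Theta$. All other computations are free. Put

$$\mathcal E(\mathcal P;N,\Theta)=\inf_{\text{methods}}\ \sup_{\text{problems in }\mathcal P}\frac{\|\hat x-p\|}{d}.$$

The output $\hat x=u$ shows that $\mathcal E\le1$.

**Lemma 2.1.** [5, Chapters II and III] *A monotone operator $\mathcal B$ on a Hilbert space is maximal if and only if $I+\mathcal B$ is onto. If it is maximal and has dense domain, then it generates a nonexpansive semigroup on the whole space, with fixed point set $\mathcal B^{-1}(0)$. An orbit $x(\cdot)$ starting in the domain is Lipschitz, stays in the domain, and has at every $t$ a right derivative in $-\mathcal Bx(t)$. If $\mathcal B=\partial f$ with $f$ continuous and convex, then $\frac{d}{dt}f(x(t))=-\|\dot x(t)\|^2$ almost everywhere.*

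We shall use the fact that $\frac12\operatorname{dist}(\cdot,D)^2$ has gradient $I-P_D$ when $D$ is closed and convex.

**Lemma 2.2.** *Let $f$ be continuous and convex with minimum $0$, let $S$ be its gradient flow, and let $D=f^{-1}(0)$.*

(i) *$2r\big(f(S(r)x)-f(y)\big)\le\|x-y\|^2-\|S(r)x-y\|^2$ for all $x,y$ and $r\ge0$.*

(ii) *If $f\ge\mu\operatorname{dist}(\cdot,D)^2$, then $S$ is $\mu$-attracting.*

(iii) *If $S$ is $\mu$-attracting, then $f\ge\frac\mu2\operatorname{dist}(\cdot,D)^2$.*

*Proof.* These facts are standard. Along an orbit, $\langle\dot x(t),x(t)-y\rangle\le f(y)-f(x(t))$, and $f(x(t))$ is nonincreasing. Integration gives (i), and the choice $y=P_Dx(t)$ gives (ii).

For (iii), let $x_\lambda=P_Dx+\lambda(x-P_Dx)$ with $0<\lambda\le1$. Differentiate the attraction inequality for $x_\lambda$ at $t=0$. This gives $g\in\partial f(x_\lambda)$ with $\langle g,x-P_Dx\rangle\ge\mu\lambda\operatorname{dist}(x,D)^2$. Now integrate over $\lambda$. □

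**Lemma 2.3.** *Under Assumption 2.1, for $Y\in H$ and $c\ge0$,*

$$\|Y+c(u-p)-L^{-2}A^*AY\|^2\le\|Y\|^2+2c\langle\nu,Y\rangle+c^2\kappa^2d^2.$$

*Proof.* Since $A(u-p)=0$, the left side is at most

$$\|Y\|^2+2c\langle\nu,Y\rangle+c^2d^2+2c\langle\xi,AY\rangle-L^{-2}\|AY\|^2.$$

The last two terms sum to at most $c^2L^2\|\xi\|^2$. □

## 3. The Proposed Semigroup and Methods

We first construct the semigroup behind the lower bound. We then explain how to hide a semigroup from a method, and we finish with two algorithms.

Integrals without limits are over $(0,\infty)$. For $g\in L^1(0,\infty)$, put

$$Vg(\sigma)=\frac12\int g-\int_\sigma^\infty g.$$

Since $(Vg)'=g$ and $Vg(\infty)=-Vg(0)$, we have $\int g\,Vg=0$.

For a point $x=(w,v)$ of the Hilbert space $\mathbb R\times L^2(0,\infty)$, write $s=-w-v$. Since $v\in L^2$, we always have $\operatorname{ess\,sup}s\ge-w$. Consider the closed convex cone

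$$\mathcal K=\{(w,v):s\le0\text{ a.e.}\},$$

on which $w\ge0$. Call $g\in L^1\cap L^2$ *admissible for $x$* if, almost everywhere,

$$g\ge0,\qquad s\le Vg,\qquad g\,(Vg-s)=0.\tag{3.1}$$

This is a variant of Skorokhod's reflection conditions [15] in which the integral operator is skew. Define

$$\mathcal Bx=\Big\{-\Big(\int g,\ g\Big):g\text{ is admissible for }x\Big\}.$$

Clearly $\mathcal B^{-1}(0)=\mathcal K$.

Suppose that $g$ is admissible and does not vanish a.e. on $(\tau,\infty)$. Then

$$\operatorname*{ess\,sup}_{(\tau,\infty)}s=\frac12\int g.\tag{3.2}$$

Indeed, $s\le Vg\le\frac12\int g$. Conversely, for small $\eta>0$ choose $\sigma_0>\tau$ with $\int_{\sigma_0}^\infty g=\eta$. The set $\{\sigma>\sigma_0:g(\sigma)>0\}$ has positive measure, and on it $s=Vg\ge\frac12\int g-\eta$. In particular, every admissible $g$, including $g=0$, satisfies

$$\int g=2(\operatorname{ess\,sup}s)_+.\tag{3.3}$$

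**Lemma 3.1.** *The operator $\mathcal B$ is maximal monotone and has dense domain. If $v$ vanishes outside $[0,\tau]$ and $\eta>0$, then $(w,v)$ is a limit of points $(w,v_k)$ of the domain with $v_k$ vanishing outside $[0,\tau+\eta]$. If $v\ge0$, one can take $v_k\ge0$.*

*Proof.* Let $g,\tilde g$ be admissible for $x,\tilde x$. The inner product in the definition of monotonicity equals

$$\int(g-\tilde g)(s-\tilde s)=\int(g-\tilde g)V(g-\tilde g)+\int g\,(V\tilde g-\tilde s)+\int\tilde g\,(Vg-s)\ge0.$$

Next, fix $(w_0,v_0)$ and put $s_0=-w_0-v_0$. For $c\ge0$, let $m_c$ be the locally absolutely continuous solution of

$$m_c'=(s_0-c-m_c)_+,\qquad m_c(0)=0.$$

It is nondecreasing. Wherever $m_c\ge|w_0|+1$, we have $m_c'\le(|v_0|-1)_+\le v_0^2$. Thus

$$0\le m_c(\infty)\le|w_0|+1+\|v_0\|^2.$$

The derivative of $m_c-m_{\tilde c}$ is nonpositive wherever $m_c-m_{\tilde c}\ge|c-\tilde c|$. Hence $|m_c-m_{\tilde c}|\le|c-\tilde c|$. By the intermediate value theorem, $m_c(\infty)=2c$ for some $c\ge0$.

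For this $c$, put $g=m_c'\in L^1$. Since $g\le\min\{g,|w_0|\}+|v_0|$, we also have $g\in L^2$. At the point $x=(w_0+\int g,\ v_0+g)$,

$$Vg-s=g-(s_0-c-m_c).$$

So $g$ is admissible for $x$, and $(w_0,v_0)\in x+\mathcal Bx$. Maximality follows from Lemma 2.1.

Finally, let $v$ be Lipschitz with bounded support, and put $s^*=\max s$. If $s^*\le0$, then $g=0$ is admissible. Suppose instead that $s^*>0$ and $s(0)\le-s^*$. The function

$$m(\sigma)=\max\Big\{-s^*,\ \max_{[0,\sigma]}s\Big\}$$

is Lipschitz, increases from $-s^*$ to $s^*$, and is eventually constant. It is locally constant on $\{m>s\}$. Hence $g=m'$ satisfies $Vg=m$ and is admissible.

One of these two cases can always be reached by adding to $v$ the function $2\|s\|_\infty(1-k\sigma)_+$. This function is nonnegative, and both its norm and its support shrink to zero as $k\to\infty$. The approximation statements follow. □

Let $S$ be the semigroup generated by $\mathcal B$.

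**Lemma 3.2.** *Let $(w(t),v(t))=S(t)x$.*

(i) *$\|S(t)x\|=\|x\|$, and $v(t)\ge v(0)$.*

(ii) *$S$ is $2$-attracting, with fixed point set $\mathcal K$.*

(iii) *If $v(0)$ vanishes outside $[0,\tau]$, then $v(t)$ vanishes outside $[0,\tau+t]$, and $w(t)-w(0)=\int(v(t)-v(0))$.*

(iv) *If, in addition, $v(0)\ge0$ and $w(0)\le0$, then $w(t)=e^{-2t}w(0)$.*

*Proof.* By Lemma 3.1 and nonexpansiveness, we may assume that $x$ lies in the domain of $\mathcal B$. The integral identity in (iii) passes to the limit because the supports stay bounded. For a.e. $t$, we then have $\dot w=\int g$ and $\dot v=g$, where $g=g(t)$ is admissible for $S(t)x$.

We have $g\ge0$ and

$$\frac12\frac d{dt}\|S(t)x\|^2=-\int gs=-\int g\,Vg=0.$$

This proves (i).

For (ii), let $y=(w,v)$ be a point of the orbit and put $(\Lambda,\lambda)=P_{\mathcal K}y-y$. This vector is orthogonal to $P_{\mathcal K}y$ and has nonnegative inner product with every element of $\mathcal K$. Testing it against $(0,\tilde v)$ with $\tilde v\ge0$, and against $(1,-\mathbf 1_{[0,k]})$, gives $\lambda\ge0$ and $\int\lambda\le\Lambda$. Therefore

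$$\operatorname{dist}(y,\mathcal K)^2=-\Lambda w-\int\lambda v=\int\lambda s+\Big(\Lambda-\int\lambda\Big)(-w)\le\Lambda\operatorname{ess\,sup}s.$$

By (3.3),

$$\frac12\frac d{dt}\operatorname{dist}(y,\mathcal K)^2=-\Lambda\int g-\int\lambda g\le-2\operatorname{dist}(y,\mathcal K)^2,$$

which proves (ii).

We turn to (iii). For every measurable $\psi\ge0$,

$$\int\psi\,(v(t)-v(0))=\int_0^t\Big(\int\psi\,g(t')\Big)dt'.\tag{3.4}$$

This is immediate for $\psi\in L^2$, and it follows in general by monotone convergence. The choice $\psi=1$ gives the identity in (iii).

By (i), $v(t)\ge0$ on $(\tau,\infty)$. We claim that, for a.e. $t$,

$$\int_\sigma^\infty g(t)\le v(t)(\sigma)\quad\text{for a.e. }\sigma>\tau.\tag{3.5}$$

This is clear if $g(t)$ vanishes on $(\tau,\infty)$. Otherwise (3.2) gives $\frac12\int g\le-w$, and (3.5) follows from $s\le Vg$.

Fix $t_1>0$, $\sigma_1>\tau+t_1$ and $\beta>0$. Put

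$$\psi(\sigma)=e^{\beta(\min\{\sigma,\sigma_1\}-\tau)_+}-1,\qquad J(t)=\int\psi\,v(t),\qquad W=w(t_1)-w(0).$$

For $t\le t_1$ we have $\int_\tau^\infty v(t)\le W$, so $J$ is bounded on $[0,t_1]$. By Fubini's theorem and (3.5),

$$\int\psi\,g(t)=\int\psi'(\sigma)\Big(\int_\sigma^\infty g(t)\Big)d\sigma\le\beta\int_\tau^\infty(\psi+1)\,v(t)\le\beta\,(J(t)+W).$$

Now (3.4) and Gronwall's inequality give

$$\big(e^{\beta(\sigma_1-\tau)}-1\big)\int_{\sigma_1}^\infty v(t_1)\le J(t_1)\le We^{\beta t_1}.$$

Letting $\beta\to\infty$ shows that $v(t_1)$ vanishes beyond $\sigma_1$. This proves (iii).

In case (iv), $v(t)\ge0$ and so $\operatorname{ess\,sup}s=-w$. Then (3.3) reads $\dot w=2(-w)_+$, which gives the claim. □

We now pass from semigroups to split equality problems. Put $\xi=\sqrt{\kappa^2-1}$. A *model* consists of a separable Hilbert space $X$, an increasing family $(X_\tau)_{\tau\ge0}$ of closed subspaces, a vector $\pi\in X$, a function $\ell\ge0$, and a nonexpansive semigroup $\hat T$ on $\mathbb R\times X$, subject to two conditions:

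(a) $\|\pi\|\ge1$, the point $\hat p=(0,\pi)$ is fixed, and $\langle(\xi,\pi),x-\hat p\rangle\ge0$ for every fixed point $x$;

(b) $\hat T(t)(\mathbb R\times X_\tau)\subset\mathbb R\times X_{\tau+\ell(r)}$ whenever $\tau\ge0$ and $0\le t\le r$.

Let $\mathcal H$ be an infinite-dimensional Hilbert space. Given linear isometries $U_1,U_2:X\to\mathcal H$, put $\tilde U_i(a,\chi)=(a,U_i\chi)$. Define a problem $P(U_1,U_2)$ by

$$H_1=H_2=\mathbb R\times\mathcal H,\quad H_3=\mathbb R,\quad A_1(a,y)=a,\quad A_2=-A_1,\quad u=0,$$

$$T_i(t)=I-\tilde U_i\tilde U_i^*+\tilde U_i\hat T(t)\tilde U_i^*.$$

Each $T_i$ is the orthogonal sum of a copy of $\hat T$ and an identity. It therefore inherits the attraction rate and the u.a.r. modulus of $\hat T$, and it is a gradient flow if $\hat T$ is one.

The second part of the next lemma is the resisting oracle argument of Nemirovsky and Yudin [12], with a continuous index.

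**Lemma 3.3.** *The problem $P(U_1,U_2)$ satisfies Assumption 2.1, with $p=(\tilde U_1\hat p,\tilde U_2\hat p)$ and $d^2=2\|\pi\|^2$. For every method there are $U_1,U_2$ such that*

$$\|\hat x-p\|^2\ge\operatorname{dist}(\pi,X_{\tau_1})^2+\operatorname{dist}(\pi,X_{\tau_2})^2,$$

*where $\tau_i$ is the sum of $\ell(r)$ over the calls to $T_i$.*

*Proof.* The stated point $p$ lies in $\Omega$. By (a), the vector

$$-p-A^*\xi=-\big(\tilde U_1(\xi,\pi),\ \tilde U_2(\xi,\pi)\big)$$

is normal to $E$ at $p$. Hence $p=P_\Omega0$. Also $L^2=2$, and $d^2+2\xi^2\le\kappa^2d^2$ because $d^2\ge2$.

We construct $U_i$ during the run. At first it is defined on $X_0$, and at each stage its range has infinite codimension. Suppose that it is defined on $X_\tau$ and that the method calls $T_i$ at $x=(a,y)$ with time $r$. Let $\chi\in X_\tau$ be the image of $y$ under the adjoint of the current map.

Extend $U_i$ to $X_{\tau+\ell(r)}$ so that the image of $X_{\tau+\ell(r)}\ominus X_\tau$ is orthogonal to the old range and to the $\mathcal H$-components of all points submitted to $T_i$ so far. Only finitely many points have been submitted, so this can be done while keeping the codimension infinite. Answer with

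$$x+\tilde U_i\big(\hat T(t)(a,\chi)-(a,\chi)\big),\qquad0\le t\le r.$$

By (b), this answer is defined. When the method stops, extend $U_i$ to all of $X$ in the same way, treating the $i$th component of the output as a submitted point.

For the final isometry, $U_i^*y=\chi$ holds at every call, so all the answers are correct. Likewise, $U_i^*$ maps the $\mathcal H$-component of the output into $X_{\tau_i}$. The estimate follows because $\|U_i^*\|\le1$. □

For gradient flows we use maxima of coordinates with decreasing offsets, as in [12]. The next lemma limits how many coordinates such a flow can reach.

**Lemma 3.4.** *Let $\eta>0$ and $b_j=\eta(M+1-j)$ for $1\le j\le M$. Let $v:[0,r]\to\mathbb R^M$ be Lipschitz, with $v_j(0)=0$ for $j>k$. Suppose that, almost everywhere, $\sum_{j>k}\dot v_j\le\Lambda$, and that for each $j>k$ we have $\dot v_j\ge0$, with $\dot v_j>0$ only if $j$ maximizes $b_i-v_i$. Then $v_j\equiv0$ for $j>k+1+\sqrt{2\Lambda r/\eta}$.*

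*Proof.* Suppose that $v_{k+m}\not\equiv0$ for some $m\ge1$. Then $k+m$ is a maximizer at some time. At that time $v_{k+i}\ge\eta(m-i)$ for $1\le i\le m$. Summing gives $\eta(m-1)^2/2\le\Lambda r$. □

From now on, $x_n$ and $z_n$ denote points of the product space $H$. Our first method is (1.2) with $\beta_n=0$, a constant time, and a coupling step that shrinks with that time. It uses $\mu$, $\kappa$ and $L$.

**Algorithm 3.1.**

**Step 0.** Choose $r>0$. Put $q=e^{-\mu r}$, $\gamma=(1-q)/L^2$, $\theta_n=n+\kappa^2/(1-q)$ and $x_0=u$.

**Step 1.** For $n\ge0$, compute

$$z_n=x_n-\gamma A^*Ax_n,\qquad x_{n+1}=\frac1{\theta_{n+1}}u+\frac{\theta_n}{\theta_{n+1}}T(r)z_n.$$

**Lemma 3.5.** *For every problem in $\mathcal P_\mu$, Algorithm 3.1 satisfies*

$$\frac{\|z_n-p\|^2}{d^2}\le\Big(\frac1{1+q}+\frac n{\kappa^2}\tanh\frac{\mu r}2\Big)^{-1}.$$

*Proof.* Define

$$W_n=\theta_n^2\big(\|z_n-p\|^2+q\operatorname{dist}(z_n,E)^2\big).$$

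Fix $n$ and put

$$y=T(r)z_n,\quad Y=\theta_n(y-p),\quad e=\theta_n(y-P_Ey),\quad b=\xi-\gamma AY,\quad B=A^*b.$$

Nonexpansiveness and attraction give $W_n\ge\|Y\|^2+q^{-1}\|e\|^2$. Moreover,

$$\theta_{n+1}(z_{n+1}-p)=Y+\nu+B.$$

The point $p+\frac{\theta_n}{\theta_{n+1}}(P_Ey-p)$ lies in $E$, so $\theta_{n+1}\operatorname{dist}(z_{n+1},E)\le\|e+\nu+B\|$. We also have $\langle\nu,Y\rangle\le\langle\nu,e\rangle$ and $\langle B,Y\rangle=\gamma^{-1}\langle b,\xi-b\rangle$. It follows that

$$W_{n+1}-W_n\le\|\nu+B\|^2+\frac2\gamma\langle b,\xi-b\rangle+\Big[2\langle\nu,e\rangle+q\|e+\nu+B\|^2-\frac1q\|e\|^2\Big].$$

With $a=e-\frac q{1-q}\nu$, the bracket equals

$$\frac{2q}{1-q}\big(\|\nu\|^2+\langle\nu,B\rangle\big)+q\|a+B\|^2-\frac1q\|a\|^2.$$

Since $\|a+B\|^2\le q^{-1}\|a\|^2+(1-q)^{-1}\|B\|^2$, this is at most $\frac q{1-q}\big(\|\nu\|^2+\|\nu+B\|^2\big)$. Also

$$\|\nu+B\|^2=\|u-p-A^*(\xi-b)\|^2\le d^2+L^2\|\xi-b\|^2.$$

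Therefore

$$\begin{aligned}(1-q)(W_{n+1}-W_n)&\le q\|\nu\|^2+d^2+L^2\big(\|\xi-b\|^2+2\langle b,\xi-b\rangle\big)\\&=q\|\nu\|^2+d^2+L^2\big(\|\xi\|^2-\|b\|^2\big)\le(1+q)\kappa^2d^2.\end{aligned}$$

Since $z_0=u$, we have $W_0\le(1+q)\theta_0^2d^2$. Hence $W_n\le(1+q)\theta_0\theta_nd^2$. Divide by $\theta_n^2$ and use $\frac{1-q}{1+q}=\tanh\frac{\mu r}2$. □

Our second method is for gradient flows. It places the semigroup inside the extrapolation of Nesterov [13] and Güler [7]. The idea of combining momentum with a vanishing anchor is known; see [2].

**Algorithm 3.2.**

**Step 0.** Choose $r>0$. Put $\omega_k=12/(k+11)$ and $x_1=y_0=u$.

**Step 1.** For $k\ge1$, compute

$$z_k=x_k-L^{-2}A^*Ax_k,\qquad y_k=T(r)\big((1-\omega_k)y_{k-1}+\omega_kz_k\big).$$

**Step 2.** Compute

$$s_k=\frac{y_k-(1-\omega_k)y_{k-1}}{\omega_k},\qquad x_{k+1}=\frac2{k+2}u+\frac k{k+2}s_k.$$

**Lemma 3.6.** *For every problem in $\mathcal G_\mu$ and every $n\ge1$, Algorithm 3.2 satisfies*

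$$\|z_{n+1}-p\|^2\le\kappa^2d^2\Big(\frac4{3n}+\frac{26}{\mu rn^2}\Big).$$

*Proof.* The semigroup $T$ is the gradient flow of the sum $f$ of the two potentials, normalized to have minimum $0$. Put

$$\theta_k=k(k+1),\quad c_k=\theta_{k+1}-\theta_k=2(k+1),\quad Z_k=\theta_k(z_k-p),\quad Y_k=\theta_k(s_k-p).$$

Apply Lemma 2.2(i) with $y=(1-\omega_k)y_{k-1}+\omega_kp$, and use convexity. This gives

$$\|Y_k\|^2\le\|Z_k\|^2-2r\frac{\theta_k^2}{\omega_k^2}\big(f(y_k)-(1-\omega_k)f(y_{k-1})\big).$$

Lemma 2.3 gives

$$\|Z_{k+1}\|^2\le\|Y_k\|^2+2c_k\langle\nu,Y_k\rangle+c_k^2\kappa^2d^2.$$

Sum these inequalities for $1\le k\le n$, and substitute the definition of $s_k$. Since $\omega_1=1$, we obtain

$$\|Z_{n+1}\|^2\le4\kappa^2d^2\sum_{j=1}^{n+1}j^2+2\sum_{k=1}^n\big(G_k\langle\nu,y_k-p\rangle-rD_kf(y_k)\big).$$

Here $G_n=c_n\theta_n/\omega_n$ and $D_n=\theta_n^2/\omega_n^2$. For $k<n$,

$$G_k=\frac{c_k\theta_k}{\omega_k}-\frac{c_{k+1}\theta_{k+1}(1-\omega_{k+1})}{\omega_{k+1}}=\frac{\theta_k(8k+7)}6,$$

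$$D_k=\frac{\theta_k^2}{\omega_k^2}-\frac{\theta_{k+1}^2(1-\omega_{k+1})}{\omega_{k+1}^2}=\frac{k(k+1)^2(6k^2+69k-48)}{144}\ge\frac{\theta_k^2(k+1)}{24}.$$

Let $\delta=\operatorname{dist}(y_k,E)$. By (2.1) and Lemma 2.2(iii), twice the $k$th term of the last sum is at most

$$2G_k\kappa d\,\delta-\mu rD_k\delta^2\le\frac{\kappa^2d^2}{\mu r}\,\frac{G_k^2}{D_k}.$$

Finally,

$$\sum_{k=1}^n\frac{G_k^2}{D_k}\le\frac{128}3\sum_{k<n}(k+1)+4(n+1)^2\le26(n+1)^2.$$

Division by $\theta_{n+1}^2$ completes the proof. □

## 4. Complexity Analysis

We now prove the four results announced in the introduction.

**Theorem 4.1.** *For all $\kappa\ge1$ and $\mu,\Theta>0$,*

$$\Big(1+\frac{\mu\Theta}{4\kappa^2}\Big)^{-1}\le\inf_N\mathcal E(\mathcal P_\mu;N,\Theta)^2\le\Big(\frac12+\frac{\mu\Theta}{4\kappa^2}\Big)^{-1}.$$

*For $0<\varepsilon<1$, let $\Theta^*(\varepsilon)$ be the infimum of those $\Theta$ for which some method guarantees relative error $\varepsilon$ on $\mathcal P_\mu$. Then*

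$$\frac{4\kappa^2}\mu\Big(\frac1{\varepsilon^2}-1\Big)\le\Theta^*(\varepsilon)\le\frac{4\kappa^2}\mu\Big(\frac1{\varepsilon^2}-\frac12\Big).$$

*Proof.* The point $z_n$ of Algorithm 3.1 costs $2n$ calls and time $2nr$. Take $r=\Theta/(2n)$ in Lemma 3.5 and let $n\to\infty$. This gives the upper bound.

For the lower bound, we build a model. Let $X=\mathbb R\times L^2(0,\infty)$ and $\pi=(1,0)$, and put

$$X_\tau=\Big\{\Big(\kappa^{-1}\int v,\ v\Big):v\text{ vanishes outside }[0,\tau]\Big\}.$$

Write points of $\mathbb R\times X$ as $(a,a',v)$. With $\xi=\sqrt{\kappa^2-1}$, introduce the isometric affine coordinates

$$w=\frac{\xi a+a'-1}\kappa,\qquad\bar w=\frac{a-\xi(a'-1)}\kappa.\tag{4.1}$$

Let $\hat T(t)$ act as $S(\mu t/2)$ on $(w,v)$ and leave $\bar w$ unchanged. By Lemma 3.2(ii), it is $\mu$-attracting.

The point $\hat p$ has $(w,v)=0$, and every fixed point $x$ satisfies $\langle(\xi,\pi),x-\hat p\rangle=\kappa w\ge0$. So (a) holds. When $\bar w$ is fixed, the increment of $a'$ is $\kappa^{-1}$ times that of $w$. Lemma 3.2(iii) therefore gives (b), with $\ell(r)=\mu r/2$.

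For $\tau\ge0$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$\Big(\int v\Big)^2\le\tau\|v\|^2\quad\Longrightarrow\quad\Big(1-\kappa^{-1}\int v\Big)^2+\|v\|^2\ge\frac1{1+\tau/\kappa^2}.\tag{4.2}$$

Hence $\operatorname{dist}(\pi,X_\tau)^2\ge(1+\tau/\kappa^2)^{-1}$. In Lemma 3.3 we have $d^2=2$ and $\tau_1+\tau_2\le\mu\Theta/2$. The function $\tau\mapsto(1+\tau/\kappa^2)^{-1}$ is convex and decreasing, so the lower bound follows. The estimates for $\Theta^*(\varepsilon)$ are immediate. □

**Remark 4.1.** Lemma 3.3 uses determinism and a bound $N$ fixed in advance. We make no claim about arbitrary randomized methods. However, suppose that in each $H_i$ a method only forms linear combinations of the vector $(1,0)$ and of points on earlier arcs. Then (b) gives the same lower bound for every fixed pair $U_1,U_2$ and at every stage of the run, however the coefficients and times are chosen.

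The same semigroup shows that scheme (1.2) gains only a bounded amount from each evaluation, however long that evaluation is.

**Theorem 4.2.** *For every $\kappa\ge1$ and $\mu>0$, there is a problem in $\mathcal P_\mu$ with the following property. Run (1.2) from the anchor, with arbitrary nonnegative parameters. Let $x_n\in H$ be the $n$th pair of iterates. Then*

$$\frac{\|x_n-p\|^2}{d^2}\ge\Big(1+\frac1{2\kappa^2}\sum_{k<n}\Big(\tanh\frac{\mu r_k}2+\tanh\frac{\mu\iota_k}2\Big)\Big)^{-1}.$$

*The same bound holds after the coupling step. In particular, if (1.3) holds and $\Theta_n=\sum_{k<n}(r_k+\iota_k)$, then*

$$\Theta_n\|x_n-p\|^2\to\infty.$$

*Proof.* Use the model of Theorem 4.1, with any $U_1,U_2$. Put $I_n=\sum_{k<n}\tanh(\mu r_k/2)$. We show by induction that the first component of $x_n$ has the form

$$\tilde U_1\Big(a_n,\ \kappa^{-1}\int v_n,\ v_n\Big),$$

where $v_n\ge0$ has bounded support and $(\int v_n)^2\le I_n\|v_n\|^2$. This holds with $v_0=0$.

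The coupling step changes only $a_n$. By Lemma 3.2(i) and (iii), the semigroup then adds a function $\lambda\ge0$ of bounded support to $v_n$, and it adds $\kappa^{-1}\int\lambda$ to the middle coordinate. So the form is preserved, with

$$v_{n+1}=(\beta_n+\delta_n)v_n+\delta_n\lambda.$$

Let $w$ be the coordinate (4.1) at the start of the flow, and put

$$q=e^{-\mu r_n},\qquad D=2\langle v_n,\lambda\rangle+\|\lambda\|^2.$$

If $w\ge0$, the starting point is fixed and $\lambda=0$. Otherwise Lemma 3.2 gives $\int\lambda=(1-q)|w|$ and $D=(1-q^2)w^2$. In both cases,

$$\Big(\int\lambda\Big)^2=D\tanh\frac{\mu r_n}2.$$

By the Cauchy–Schwarz inequality, and because $\langle v_n,\lambda\rangle\ge0$,

$$\Big(\int v_{n+1}\Big)^2\le I_{n+1}\big((\beta_n+\delta_n)^2\|v_n\|^2+\delta_n^2D\big)\le I_{n+1}\|v_{n+1}\|^2.$$

This completes the induction. The second component is treated in the same way, and (4.2) with convexity gives the stated bound.

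In particular, $\|x_n-p\|^2\ge d^2/(1+n/\kappa^2)$. Under (1.3) we have $\Theta_n/n\to\infty$, which proves the last assertion. □

For gradient flows, time can be exchanged for evaluations.

**Theorem 4.3.** *For all $\kappa\ge1$, $\mu,\Theta>0$ and even $N\ge2$,*

$$\frac{\kappa^2}{8(\kappa^2+64\mu N\Theta)}\le\mathcal E(\mathcal G_\mu;N,\Theta)^2\le\frac{3\kappa^2}N+\frac{104\kappa^2}{\mu N\Theta}.$$

*Thus $\inf_N\mathcal E(\mathcal G_\mu;N,\Theta)=0$ for every $\Theta>0$. If $\mu\Theta\le1$, then $\mathcal E(\mathcal G_\mu;N,\Theta)^2$ is within absolute constant factors of $\min\{1,\kappa^2/(\mu N\Theta)\}$.*

*Proof.* The upper bound is Lemma 3.6 with $n=N/2$ and $r=\Theta/N$.

For the lower bound, put $M=4N$ and $\rho=1/(4\sqrt{\mu\Theta})$. Let $b_j=\eta(M+1-j)$, with $\eta$ chosen so that $\sum_jb_j=\kappa\rho$. Take

$$X=\mathbb R\times\mathbb R^M,\qquad\pi=(1,b),\qquad X_\tau=\{(a',v):v_j=0\text{ for }j>\tau\}.$$

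With $w$ as in (4.1), let $\hat T$ be the gradient flow of

$$f=2\mu\big(w_-^2+\|v_-\|^2+\rho b_1\Delta\big),\qquad\Delta=\max_j\big(\rho(b_j-v_j)-w\big)_+.$$

Given $(w,v)$, put $w'=\max\{w_+,\ \max_j\rho(b_j-(v_j)_+)\}$. Then $f$ vanishes at $(w',v_+)$, and

$$0\le w'-w\le w_-+\min\{\Delta,\rho b_1\}.$$

So the squared distance to $f^{-1}(0)$ is at most

$$\|v_-\|^2+2w_-^2+2\rho b_1\Delta\le f/\mu.$$

By Lemma 2.2(ii), $\hat T$ is $\mu$-attracting.

The point $\hat p$ has $w=0$ and $v=b$, so it is fixed. Every fixed point $x$ satisfies

$$\langle(\xi,\pi),x-\hat p\rangle=\kappa w+\langle b,v-b\rangle=\sum_j\frac{b_j}\rho\big(w-\rho(b_j-v_j)\big)\ge0.$$

This is (a).

Along an orbit,

$$\dot v_j=4\mu(v_j)_-+2\mu\rho^2b_1\lambda_j,$$

where $\lambda_j\ge0$, $\sum_j\lambda_j\le1$, and $\lambda_j>0$ only if $j$ maximizes $b_i-v_i$. A coordinate that starts at zero stays nonnegative. Lemma 3.4 therefore applies with $\Lambda=2\mu\rho^2\eta M$. It gives (b), with

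$$\ell(r)=1+\sqrt{Nr/\Theta}.$$

By the Cauchy–Schwarz inequality, the numbers $\tau_i$ in Lemma 3.3 are at most $2N$. Moreover,

$$\sum_{j>2N}b_j^2=\frac{2N+1}{2(8N+1)}\|b\|^2\ge\frac{\|b\|^2}8,\qquad\|b\|^2\ge\frac{\kappa^2\rho^2}M=\frac{\kappa^2}{64\mu N\Theta}.$$

Since $d^2=2(1+\|b\|^2)$, the lower bound follows. □

Finally, we return to the u.a.r. hypothesis itself.

**Theorem 4.4.** *Let $\kappa\ge1$, and let $\varphi:[0,\infty)\to(0,\infty)$ be continuous and decrease to $0$.*

(i) *If $\int\varphi<\infty$, then for all $n\ge1$ and $r>0$,*

$$\mathcal E(\mathcal U_\varphi;2n,2nr)^2\le\frac{\kappa^2}{n+1}+\sqrt2\,\kappa\sum_{j\ge0}\varphi(r+j).$$

*The right side tends to $0$ as $n,r\to\infty$.*

(ii) *If $\int\varphi=\infty$, then $\mathcal E(\mathcal U_\varphi;N,\Theta)=1$ for all $N$ and $\Theta$. This remains true when the class is restricted to convex gradient flows.*

*Proof.* (i) Put $\Phi(r)=\sum_{j\ge0}\varphi(r+j)$. Consider an orbit of $T_i$ that starts within distance $d$ of the fixed point set. After time $r$, it moves by at most $d\,\Phi(r)$. It therefore converges to a fixed point, and at time $r$ it is within $d\,\Phi(r)$ of that point.

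Run (1.2) from the anchor with

$$\gamma_k=L^{-2},\quad\alpha_k=\frac1{k+2},\quad\beta_k=0,\quad\delta_k=1-\alpha_k,\quad r_k=\iota_k=r.$$

Let $z_k\in H$ be the point after the coupling step. By induction, $\|z_k-p\|\le d$. Hence $\operatorname{dist}(T(r)z_k,E)\le\sqrt2\,d\,\Phi(r)$. Lemma 2.3 and (2.1) give

$$(k+2)^2\|z_{k+1}-p\|^2\le(k+1)^2\|z_k-p\|^2+2\sqrt2\,(k+1)\kappa d^2\Phi(r)+\kappa^2d^2.$$

Summing over $k<n$ proves (i).

(ii) The classes grow with $\kappa$, so we may take $\kappa=1$. We may also assume $N\ge1$. Fix $M>2N$, and let $b_j=\eta(M+1-j)$ with $\|b\|=1$. Take

$$X=\mathbb R^M,\qquad\pi=b,\qquad X_\tau=\{v:v_j=0\text{ for }j>\tau\}.$$

Choose $t_0$ with $2\varphi(t_0)\Theta\le\eta N$. Then choose $t_1$ with $\int_{t_0}^{t_1}\varphi=2M$. The function

$$D(t)=\frac1M\int_t^{t_1}\varphi$$

maps $[t_0,t_1]$ decreasingly onto $[0,2]$. Define $\psi$ by

$$\psi(0)=0,\qquad\psi'(D(t))=\varphi(t),\qquad\psi'=\varphi(t_0)\text{ on }[2,\infty).$$

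This function is convex, increasing and $C^1$. Let $\hat T$ be the gradient flow of $\psi(\Delta)$, where $\Delta=\max_j(b_j-v_j)_+$. Its fixed points are given by $v\ge b$. So (a) holds, and $d=\sqrt2$.

Where $\Delta>0$, every subgradient of $\Delta$ has norm in $[M^{-1/2},1]$. By Lemma 2.1, as long as $\Delta>0$, an orbit satisfies

$$\|\dot v\|\le\psi'(\Delta),\qquad\dot\Delta\le-\psi'(\Delta)/M\quad\text{a.e.}$$

If the orbit starts within distance $d$ of the fixed point set, then $\Delta\le2$. The second inequality gives $\frac d{dt}D^{-1}(\Delta)\ge1$. Hence

$$\|\dot v(t)\|\le\varphi(t_0+t)\le\varphi(t).$$

Once $\Delta=0$, the orbit is constant. The resulting problems therefore belong to $\mathcal U_\varphi$.

Lemma 3.4 gives (b), with $\ell(r)=1+\sqrt{2\varphi(t_0)r/\eta}$. By the choice of $t_0$, the numbers $\tau_i$ in Lemma 3.3 are again at most $2N$. Since $b_1^2\le3/M$, we obtain

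$$\mathcal E(\mathcal U_\varphi;N,\Theta)^2\ge\sum_{j>2N}b_j^2\ge1-\frac{6N}M.$$

Letting $M\to\infty$ completes the proof. □

## 5. Numerical Example

We close by evaluating the bounds in one case. The numbers come from the formulas above and are not simulations.

**Example 5.1.** Take $\mu=\ln10$, an attraction rate shared by the two semigroups of [4, Example 5.1]. Let $\kappa=2$ and $\varepsilon=0.1$. Theorem 4.1 gives

$$687.9\le\Theta^*(\varepsilon)\le691.4.$$

Table 1 concerns scheme (1.2) on $\mathcal P_\mu$ with a constant time $r$, so that $\Theta=2nr$. The necessary values follow from Theorem 4.2 and hold for all choices of the other parameters. The sufficient values follow from Lemma 3.5.

Table 1: Worst-case cost of (1.2) in Example 5.1

| $r$ | Iterations necessary | Iterations sufficient | Time necessary | Time sufficient |
|---|---|---|---|---|
| 10 | 397 | 397 | 7940 | 7940 |
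| 2 | 404 | 405 | 1616 | 1620 |
| 1 | 484 | 485 | 968 | 970 |
| 0.5 | 763 | 765 | 763 | 765 |
| 0.1 | 3455 | 3471 | 691.0 | 694.2 |

The choice $r_n=\iota_n=n+1$ satisfies (1.3). In the worst case it needs at least $397$ iterations, and hence an integration time of at least $397\cdot398=158006$.

## REFERENCES

[1] A. Aleyner, Y. Censor, Best approximation to common fixed points of a semigroup of nonexpansive operators, J. Nonlinear Convex Anal. 6 (2005), 137-151.

[2] H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018), 1065-1094.

[3] P. Barros, R. Behling, V. Guigues, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[4] A. Bnouhachem, A self-adaptive iterative method for a split equality problem, Appl. Set-Valued Anal. Optim. 6 (2024), 217-231.

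[5] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[6] D. Garber, Complexities of weak proximal oracle methods for composite convex optimization, arXiv:2609.24423, 2026.

[7] O. Güler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2 (1992), 649-664.

[8] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[9] A. Latif, M. Eslamian, Split equality problem with equilibrium problem, variational inequality problem, and fixed point problem of nonexpansive semigroups, J. Nonlinear Sci. Appl. 10 (2017), 3217-3230.

[10] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405-418.

[11] A. Moudafi, Alternating CQ-algorithms for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809-818.

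[12] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[13] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983), 372-376.

[14] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.

[15] A.V. Skorokhod, Stochastic equations for diffusion processes in a bounded region, Theory Probab. Appl. 6 (1961), 264-274.

[16] J.J. Suh, J. Park, E.K. Ryu, Continuous-time analysis of anchor acceleration, Advances in Neural Information Processing Systems 36, 2023.

[17] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530, 2024.
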